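# Exact Structure Discovery in Bayesian Networks in Polynomial Space and Subexponential Time: Perturbed Scores and Shallow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming finds an optimal Bayesian network on $n$ nodes in time and space $2^n n^{O(1)}$. The known general ways of saving space cost time, up to about $4^n$ in polynomial space. We show that, for constant indegree, this tradeoff disappears in two settings. In the first, arbitrary local scores in $[0,1]$ are perturbed by independent Gaussian noise with standard deviation between $2^{-(\log n)^\gamma}$ and $1$, for a fixed $0<\gamma<1/6$. A randomized algorithm then finds the exact optimum of the perturbed scores, with probability $1-o(1)$, in polynomial space and time $2^{n/(\log n)^{1/6-\gamma-o(1)}}$. In the second, the scores are arbitrary integers of at most $\sqrt n$ bits. A randomized algorithm then finds a best network of depth at most $n^{1/(\log\log n)^{15}}$ in polynomial space and time $2^{o(n)}$. The unrestricted worst case remains open. We show that reaching depth $n^{\delta}$ or noise $n^{-3}$, even with two parents per node, would give a subexponential algorithm for a gap version of Set Cover with sets of logarithmic size.

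## 1 INTRODUCTION

Exact structure discovery in Bayesian networks tends to run out of memory before it runs out of time. The standard algorithms store a value for each of the $2^n$ node subsets (Ott and Miyano, 2003; Silander and Myllymäki, 2006). Parviainen and Koivisto (2009) showed how to buy space with time. Their pairwise scheme multiplies the space by $(3/4)^p$ and the time by $(3/2)^p$, and their divide and conquer scheme reaches polynomial space in time about $4^n$. For general permutation problems, the product of time and space has since been lowered to about $3.93^n$ (Koivisto and Parviainen, 2010) and then to about $3.182^n$ (Jabal Ameli, Nederlof and Wang, 2026; Dallant and Kozma, 2026; Andoni et al., 2026). None of these schemes runs faster than $2^n$.

The refutation of the Exponential Time Hypothesis by OpenAI and by Anthropic raises the question of whether any tradeoff is needed. In the form stated by Koana, Kumabe and Nederlof (2026), it solves Boolean constraint problems with $m$ variables, scopes of size at most $m^{9/10}$ and total scope size $O(m)$ in time $2^{O(m/\sqrt{\log m})}$ and polynomial space. Subexponential algorithms have followed for the Travelling Salesman problem (Jabal Ameli, Mohrin, Nederlof and Wang, 2026) and for Pathwidth and Bandwidth (Tan, 2026). For structure discovery a direct encoding gains nothing, since both the position and the parent set of a node take $\Theta(\log n)$ bits. Moreover, the cost of an edge in a tour is fixed, whereas the best parent set of a node can change at every position of the order.

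Our main result (Theorem 15) is that a small perturbation of the scores removes this difficulty. In the smoothed model of Spielman and Teng (2004), with noise that may be smaller than every inverse power of $\log n$, the exact optimum can be found in subexponential time and polynomial space. The indegree must be bounded by a constant, but every node may be a candidate parent of every other, and the optimal network may have any shape. The same scheme handles worst-case integer scores of up to $\sqrt n$ bits when the depth of the network is at most $n^{1/(\log\log n)^{15}}$ (Theorem 13). We know of no published subexponential exact algorithm for either setting.

The scheme has three parts. First (Section 3), we show that $O(n/\log n)$ bits of information about an order confine the best parent set of every node, in every prefix of the order, to a list of polylogarithmic length. The proof runs the sunflower argument of Impagliazzo, Paturi and Zane (2001) along all the prefixes with one shared budget. Second (Section 4), we give an algebraic routine for sparse systems of equations. Third (Section 5), we express acyclicity as such a system. Here we borrow three devices from Tan (2026), who builds on work of Tandon: pinning a few positions, comparing positions at their first differing bit, and using sparse parity tests. Section 6 combines the parts.

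We do not obtain a subexponential algorithm for all instances of bounded indegree. Section 7 exhibits a covering problem that any such algorithm would have to solve. All our bounds are asymptotic, and we make no claim of practical speed.

## 2 PRELIMINARIES

We state the problem and then describe the orders of an optimal network that our algorithm looks for.

### 2.1 The Structure Discovery Problem

Let $N$ be a set of $n$ nodes. Each node $v$ has a family $\mathcal F_v$ of possible parent sets, each of size at most $k$, and a local score $f_v(P)$ for each $P\in\mathcal F_v$. By a DAG we mean an acyclic graph $A$ with parent sets $A_v\in\mathcal F_v$, and we assume that one exists. The task is to maximize
$$f(A)\doteq\sum_{v\in N}f_v(A_v).$$
The *depth* of $A$ is the largest number of arcs on a directed path. Scores are *short* if they are integers of absolute value at most $2^{\sqrt n}$. We sort $\mathcal F_v$ by nonincreasing score and write $P_v(Y)$ for its first member contained in $Y$.

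Throughout, $k$ is a constant, $n$ is large, logarithms are to base 2, and
$$\lambda\doteq\log\log n,\qquad L\doteq\lceil\log^3 n\rceil .$$
To *guess* a string means to try all its values, reusing the space. Every network found is checked and the best one is kept, so wrong guesses do no harm.

### 2.2 Layouts

A *layout* of $A$ assigns each node a *time* $t(v)\in\{0,\dots,T\}$, where $T\le n$, such that $t(u)<t(v)$ for every arc $uv$. Its *prefixes* are the sets $Y_\tau\doteq\{u:t(u)<\tau\}$. A node $v$ is *loose* if $t(v)<T$ and no child $w$ of $v$ has $t(w)\le t(v)+L$. A layout is *tight* if it has at most $n/\log^2n$ loose nodes.

**Lemma 1** *A DAG with a single sink has a tight layout that is a bijection onto $\{0,\dots,n-1\}$.*

**Proof:** Search from the sink as follows. As long as the current node $v$ has an unnumbered parent, recurse on such a parent with the most unnumbered ancestors. Then give $v$ the next number. A call numbers exactly its argument and the unnumbered ancestors of that argument, so the successive calls made from $v$ have nonincreasing sizes.

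Suppose $u$ is called from $v$ and $t(v)-t(u)>L$. Then some later call from $v$ has size at least $L/k$, and hence so does the call on $u$. The calls of size at least $L/k$ form a tree with at most $kn/L$ leaves, so this tree branches at fewer than $kn/L$ nodes. Thus at most $k^2n/L$ nodes are loose. □

**Lemma 2** *Among the DAGs of depth at most $d$, if there are any, some highest-scoring one has a layout with $T=d$, no loose nodes, and $A_v=P_v(Y_{t(v)})$ for all $v$.*

**Proof:** Among the highest-scoring DAGs and their layouts with $T=d$, maximize $\sum_vt(v)$. Replacing each $A_v$ by $P_v(Y_{t(v)})$ preserves the layout and does not lower the score. If a node were now loose, its time could be raised by one, contradicting maximality. □

## 3 SHORT LISTS OF PARENT SETS

Fix an unknown chain $Y_0\subseteq\dots\subseteq Y_T\subseteq N$. The observation behind this section is that a set not contained in $Y_\tau$ is contained in no earlier prefix either. If we sweep the chain backwards, such a fact is paid for only once.

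**Lemma 3** *Let $n^{O(1)}$ families of subsets of $N$ of size at most $k$ be given, and let $0\le q\le(\log n)^{O(1)}$. There is a number $D=(\log n)^{O(1)}$ with the following property. After guessing $O(n/\log n)$ bits, one can in polynomial time declare each set of size at most $k$ open or closed at each $\tau$ so that, for the right guess:*

*(a) every such set contained in $Y_\tau$ is open at $\tau$;*

*(b) a given family with at most $q$ members contained in $Y_\tau$ has no $D$ pairwise disjoint nonempty members open at $\tau$.*

**Proof:** Put $\Lambda\doteq\lceil(q+1)\log^2n\rceil$ and $d_1\doteq1$, and define recursively
$$K_j\doteq d_j\Big(1+\sum_{i<j}K_i\Big),\qquad \theta_j\doteq\Lambda K_j,\qquad d_{j+1}\doteq j!\,\theta_j^{\,j}+1 .$$
Let $D\doteq k^2(\theta_k+q)$.

We first describe a process that knows the chain. It runs through $\tau=T,\dots,0$ and grows a family $\mathcal B$, initially empty, no member of which is contained in the current $Y_\tau$. A set is open if it contains no member of $\mathcal B$. A *batch* consists of $\theta_j$ pairwise disjoint open $j$-sets, for some $j$, none of them contained in $Y_\tau$. At each $\tau$ the process applies the following rules until neither applies, always preferring the first.

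1. Take the least $j$ such that the minimal members of $\mathcal B$ of size $j$ include a sunflower with a nonempty core $C$ and $\theta_{j-|C|}$ members. (A sunflower is a family whose pairwise intersections all equal the core.) If $C\not\subseteq Y_\tau$, add $C$. Otherwise add the sets $S\setminus C$ for the members $S$ of the sunflower.
2. If a family violates (b), add a batch of its members.

The sets added by rule 1 are proper subsets of minimal members, so they are open, and in the second case they form a batch. In rule 2, some size $j$ has $D/k$ disjoint open members. A greedy scan therefore finds $\theta_j+q$ of them, and dropping a suitable $q$ leaves a batch. Each step adds new sets, so there are polynomially many steps. When the process leaves $\tau$, both (a) and (b) hold.

We claim that no node ever lies in more than $d_j$ minimal members of size $j$. This is clear for $j=1$. For $j>1$, sets of size $j$ are added only when rule 1 does not apply at size $j$. By the lemma of Erdős and Rado (1960), any family of more than $s!(\theta-1)^s$ sets of size $s$ includes a sunflower with $\theta$ members. Apply this with $s=j-1$ and $\theta=\theta_{j-1}$ to the minimal $j$-sets through a node, with that node removed. It shows that there are at most $d_j-1$ of them just before the addition. The added sets are disjoint, so the claim follows.

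Let $a_j$ be the number of $j$-sets ever added. Each is minimal when added. At most $d_jn$ remain minimal at the end, and each smaller set that is added ends the minimality of at most $d_j$. Hence $a_j\le d_j(n+\sum_{i<j}a_i)$, and by induction $a_j\le K_jn$. So there are at most $\sum_ja_j/\theta_j\le kn/\Lambda$ batches.

The guess records, for each batch, the value of $\tau$ and the number of the step. For rule 2 it also records the family, the size $j$ and the $q$ dropped sets. This takes $O((q+1)\log n)$ bits per batch and $O(n/\log n)$ bits in all. With ties broken in a fixed way, the process can now be replayed without the chain, since every unrecorded step adds a core. □

We draw two consequences. For a family $\mathcal G$ write $\mathcal G/C\doteq\{P\setminus C:C\subseteq P\in\mathcal G\}$. Given node sets $X(C)$, call a set *generated* if it arises from $C=\emptyset$ by at most $k$ steps that each add a node of $X(C)$ to $C$. If $|X(C)|\le kD$ for all $C$, then at most $(kD+1)^k$ sets are generated. A set $P$ of size at most $k$ is generated whenever $P\setminus C$ meets $X(C)$ for every $C\subsetneq P$.

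**Lemma 4** *In the setting of Lemma 3, after guessing $O(n/\log n)$ bits one can compute for each given family $\mathcal G$ a subfamily $\mathcal K(\mathcal G)$ of size $(\log n)^{O(1)}$ such that the following holds for the right guess. Whenever at most $q$ members of $\mathcal G$ are contained in some $Y_\tau$, all of them belong to $\mathcal K(\mathcal G)$.*

**Proof:** Apply Lemma 3 to all the families $\mathcal G/C$. For each $\tau$, pick a maximal collection of disjoint nonempty members of $\mathcal G/C$ that are open at $\tau$. Let $\tau'$ be the largest index at which this collection has fewer than $D$ members, and let $X(C)$ be its union. If there is no such index, let $X(C)$ be empty. Let $\mathcal K(\mathcal G)$ consist of the generated members of $\mathcal G$.

Suppose $Y_\tau$ contains at most $q$ members of $\mathcal G$, among them $P$, and let $C\subsetneq P$. Then $Y_\tau$ contains at most $q$ members of $\mathcal G/C$, so $\tau'\ge\tau$ by (b). By (a), $P\setminus C$ is open at $\tau'$, and by maximality it meets $X(C)$. □

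**Lemma 5** *After guessing $O(n/\log n)$ bits one can compute lists $\mathcal L_v(\tau)\subseteq\mathcal F_v$ of size $(\log n)^{O(1)}$ such that, for the right guess, $P_v(Y_\tau)\in\mathcal L_v(\tau)$ whenever $P_v(Y_\tau)$ exists.*

**Proof:** Apply Lemma 3, with $q=0$, to all initial segments of the ordered families $\mathcal F_v/C$. Given $v$ and $\tau$, scan $\mathcal F_v/C$ in order and greedily collect disjoint nonempty members open at $\tau$, stopping at $D$. Let $X(C)$ be their union, and list the generated members of $\mathcal F_v$.

Let $C\subsetneq P=P_v(Y_\tau)$. No member of $\mathcal F_v/C$ before $P\setminus C$ is contained in $Y_\tau$, so by (b) the scan reaches $P\setminus C$. This set is open, so it is either collected or meets a collected set. □

## 4 AN ALGEBRAIC ROUTINE

We next show how to extract the multilinear coefficient of a product in which a typical variable occurs in few factors. When "few" means polylogarithmically many, the bound is essentially that of the refutations of the Exponential Time Hypothesis. We claim no novelty for that case or for the underlying method. We give a full proof because we need to allow up to $n^{o(1)}$ occurrences.

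The first lemma is the rank argument of Croot, Lev and Pach (2017), which Dvir and Edelman (2019) applied to matrix rigidity. Distance on the cube $\mathbb F_2^m$ is Hamming distance.

**Lemma 6** *For $s\in\mathbb F_2^m$ and $h\ge1$, the permutation matrix of $\alpha\mapsto\alpha+s$ is the sum over $\mathbb F_2$ of a matrix supported on pairs at distance at most $h$ and a matrix of rank at most $2^{m+1}e^{-h^2/(2m)}$. Both can be computed in time $2^{O(m)}$.*

**Proof:** In the group algebra with generators $g_1,\dots,g_m$, put $\omega_i\doteq1+g_i$. Then $\omega_i^2=0$, and the monomials $\omega^I$ form a basis. The matrix is multiplication by $\prod_{i\in s}(1+\omega_i)=\sum_{I\subseteq s}\omega^I$. The terms with $|I|\le h$ give the first summand. The remaining terms send $\omega^J$ to a sum of monomials $\omega^{J'}$ with $|J'|>|J|+h$. So in this basis each nonzero entry has $|J|<(m-h)/2$ or $|J'|>(m+h)/2$, and Hoeffding's bound counts these columns and rows. □

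Let $\mathbb F$ be the field with $2^{\lceil2\sqrt n\rceil}$ elements. We write $x^V$ for $\prod_{e\in V}x_e$ and $[x^V]Q$ for its coefficient in $Q$.

**Proposition 7** *Let $U$ be a set of at most $n\log^2n$ variables, partitioned into $U_1$ and $U_2$. Let $Q_1,Q_2,\dots$ be $n^{O(1)}$ multilinear polynomials over $\mathbb F$. Suppose each has a given scope of at most $n^{9/10}$ variables and can be evaluated in polynomial space and time $2^{O(n/\log n)}$. Suppose the variables of $U_c$ occur at most $n\Delta_c$ times in all the scopes together, where $\log^2n\le\Delta_c\le n$. Then $[x^U]\prod_iQ_i$ can be computed in polynomial space and time $2^{O(S)}$, where*
$$S\doteq\frac n{\log n}+\lambda^2\sum_{c=1,2}|U_c|\sqrt{\frac{\log\Delta_c}{\log n}} .$$

**Proof:** *Placement.* Let $m\doteq\lfloor(\log n)/50\rfloor$. Spread the variables evenly over $\mathbb F_2^m$, at most $2n\log^2n/2^m$ per point. Call a variable of $U_c$ *heavy* if it lies in more than $\Delta_c^2$ scopes. There are at most $2n/\log^2n$ heavy variables. An occurrence of any other variable of $U_c$ is a *wire* of class $c$.

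Place the polynomials at pairwise independent uniform points. The number of wires of class $c$ from the polynomials at $\alpha$ to the variables at $\beta$ has mean at most $\mu_c\doteq2n\Delta_c^3/4^m$ and variance at most $n^{9/10}\mu_c$. Since $\mu_c\ge n^{0.96}$, Chebyshev's inequality shows that this number exceeds $2\mu_c$ with probability at most $n^{-0.06}$. There are at most $2n^{0.04}$ triples $(\alpha,\beta,c)$. Searching a sample space of polynomial size therefore gives a placement in which no count exceeds $2\mu_c$.

*Shortening the wires.* Split the wires of class $c$ into at most $2\mu_c2^m$ layers. Within a layer, all wires have the same shift $s=\alpha+\beta$ and distinct endpoints $\beta$. Let $\phi(\beta)$ be the variable on the layer's wire ending at $\beta$, or $0$ if there is none. The wire starting at $\alpha$ carries $\phi(\alpha+s)$.

Apply Lemma 6 with $h_c\doteq\lceil\sqrt{8m\ln\Delta_c}\,\rceil$. It writes $\phi(\alpha+s)$ as a sum of variables of $U_c$ within distance $h_c$ of $\alpha$, plus a combination of at most $2^{m+1}\Delta_c^{-4}$ linear forms common to the layer. Over all layers of class $c$ there are at most $8n/\Delta_c$ such forms. Together with the heavy variables, this gives linear forms $\Gamma_1,\dots,\Gamma_p$ with $p=O(n/\log^2n)$.

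Rewrite every occurrence of a variable in this way, putting a new variable $y_j$ in place of $\Gamma_j$. Call the resulting product $\tilde Q(x,y)$, so that $\tilde Q(x,\Gamma(x))=\prod_iQ_i$. In characteristic 2, $\Gamma_j^2$ is a sum of squares of variables. Hence only the terms of $\tilde Q$ that are multilinear in $y$ affect the coefficient of $x^U$. Writing $\Gamma_j=\sum_e\Gamma_{je}x_e$, we get
$$
\begin{aligned}
[x^U]\prod_iQ_i&=[x^Uy_1\cdots y_p]\;\tilde Q\prod_j(y_j+\Gamma_j)\\
&=[x^Uy_1\cdots y_p\,z_1\cdots z_p]\;\tilde Q\prod_j(1+y_jz_j)\prod_{e\in U}\Big(1+x_e\sum_j\Gamma_{je}z_j\Big).
\end{aligned}
$$
All degrees are polynomial in $n$. Interpolation in $y$ and $z$ thus reduces the task to $n^{O(p)}=2^{O(n/\log n)}$ coefficients of the form $[x^U]\prod_\alpha R_\alpha(x)$. Here $R_\alpha$ collects the factors placed at $\alpha$, and it involves a variable of $U_c$ only if that variable lies within distance $h_c$ of $\alpha$.

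*Choosing a cut.* Such a coefficient is the sum, over all maps $\pi:U\to\mathbb F_2^m$, of the terms $\prod_\alpha[x^{\pi^{-1}(\alpha)}]R_\alpha$. Put $a\doteq\lceil3\lambda\rceil$ and fix $\lfloor m/a\rfloor$ disjoint sets $I$ of $a$ coordinates each. Say that $e$ *crosses* $I$ if $\pi(e)$ and the point of $e$ differ on $I$. In every nonzero term, some $I$ is crossed by at most
$$\kappa\doteq\frac{h_1|U_1|+h_2|U_2|}{\lfloor m/a\rfloor}+\frac n{\log^2n}$$
variables.

Introduce a marker $\zeta_I$ for each $I$. In $R_\alpha$, multiply $x_e$ by the markers of the sets on which $\alpha$ and the point of $e$ differ. The sum becomes a polynomial $Z(\zeta)$, and we want the sum of its coefficients. Let $Z_I$ be the part of $Z$ of degree at most $\kappa$ in $\zeta_I$. Every nonzero coefficient of $Z$ is a coefficient of some $Z_I$, so $n^{O(m)}$ evaluations of the polynomials $Z_I$ suffice.

The coordinates in $I$ split the cube into $2^a$ subcubes. To evaluate $Z_I$, enumerate the at most $\kappa$ variables that cross $I$ and the subcube to which each is sent. There are $2^{O(\lambda\kappa)}$ choices. A choice fixes the set $V$ of variables sent to each subcube, and $|V|\le2n/\log n+\kappa$. The remaining sum is then the product, over the subcubes, of the coefficient of $x^V$ in the product of that subcube's $R_\alpha$.

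Each of these coefficients takes $2^{|V|}n^{O(1)}$ evaluations. Set the variables outside $V$ to zero, substitute $x_e=\chi_e\theta$ for $e\in V$, sum over $\chi\in\{0,1\}^V$, and interpolate the coefficient of $\theta^{|V|}$. Finally, $\lambda\kappa=O(S)$, and all sums are accumulated one term at a time in polynomial space. □

The routine will have one variable per equation. The following standard kind of hashing reduces the number of equations to roughly the logarithm of the number of candidate solutions.

**Lemma 8** *Let $H$ and $M$ lie between $n$ and $n(\log n)^{O(1)}$. One can sample a binary matrix with $O(H\lambda)$ rows and $M$ columns such that, for any fixed set of at most $2^H$ nonzero vectors in $\mathbb F_2^M$, with probability $1-o(1)$ none of them lies in the kernel and each column has $O(\log^2n)$ ones.*

**Proof:** For each power of two $s\le M$, put $H_s\doteq\min\{H,s\lceil\log M\rceil\}$. Take $10H_s$ rows whose entries are independently one with probability $1/(2s)$. Such a row detects a vector of weight in $[s,2s)$ with probability at least $(1-1/e)/2>1/4$, so the vector survives with probability at most $2^{-4H_s}$. The set contains at most $2^{2H_s}$ vectors of these weights, and a union bound gives the first claim.

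The values of $s$ with $H_s<H$ contribute $O(H)$ rows in all, and there are $O(\lambda)$ other values. A column has $O(\log^2n)$ ones in expectation, and the Chernoff bound gives the second claim. □

## 5 THE PIECEWISE SCHEME

Suppose the times $\{0,\dots,T\}$ are partitioned into $R$ intervals, called *phases*. Suppose we have lists $\mathcal L_v(\tau)\subseteq\mathcal F_v$ that depend only on $v$ and the phase of $\tau$, each of size at most $\rho$, where $\rho\ge\log n$. Call a DAG *listed* if it has a tight layout with $A_v\in\mathcal L_v(t(v))$ for all $v$. Fix a best listed DAG with such a layout, and a positive integer $b$ with $b\log\rho=o(\log n)$.

### 5.1 Pieces

Call a node *pinned* if it is loose or has more than $L$ children. There are $O(n/\log^2n)$ pinned nodes. Every other node with time below $T$ has a child at most $L$ time units later. Choose one such child as its *anchor*.

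The anchors define a rooted forest. For some residue modulo $b$, at most $n/b$ non-root nodes have a depth in this forest with that residue. Call these *cut nodes* and detach them from their anchors. The resulting trees, the *pieces*, have depth at most $b$.

Split $N$ into $\lceil n^{1/5}\rceil$ blocks $N_i$ of nearly equal size. A piece *belongs* to the block that contains its root. We guess:

- the pinned nodes and their times;
- the cut nodes and their phases;
- for each block, the number $n_i$ of nodes in its pieces, and the numbers $o_i$ and $r_i$ of arcs with an unpinned tail whose tail, respectively head, lies in its pieces;
- for each pair of blocks, the number $c_{ij}$ of cut nodes in $N_j$ whose anchor lies in a piece of block $i$.

This takes $O(n/\log n+(n/b)\log(2bR))$ bits. We keep only guesses with $\sum n_i=n$, $\sum o_i=\sum r_i\le kn$ and $\sum c_{ij}\le n/b$.

Write times as binary strings of equal length. Then $t(u)<t(v)$ if and only if, for some string $s$, $t(u)$ begins with $s0$ and $t(v)$ begins with $s1$.

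**Definition 1** *A local solution for block $i$ consists of the following.*

1. *A forest of depth at most $b$ on $n_i$ nodes of $N$, with roots in $N_i$, together with a time $t(v)$ and a set $A_v\in\mathcal L_v(t(v))$ for each of its nodes. Its pinned and cut nodes are exactly those of $N_i$. They are roots and have the guessed times and phases, and all other roots have time $T$. A node $u$ attached to $w$ satisfies $u\in A_w$ and $1\le t(w)-t(u)\le L$. Every pinned member of $A_v$ has guessed time below $t(v)$.*
2. *For each $j$, a set of $c_{ij}$ announcements $(u,\tau)$. Here $u$ is a cut node in $N_j$, and some $w$ in the forest has $u\in A_w$ and $1\le t(w)-\tau\le L$.*
3. *A source block for each cut node in $N_i$, with block $j$ used $c_{ji}$ times.*
4. *For each $v$ in the forest and each unpinned $u\in A_v$, a request $(u,a,s)$, where $1\le a\le L$ and $t(v)$ begins with $s1$. There are $r_i$ requests.*
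5. *A set of $o_i$ offers $(u,a,s)$ with distinct pairs $(u,a)$. Here $u$ is in the forest, $1\le a\le L$, and $t(u)$ begins with $s0$.*

A *selection* picks one local solution for each block.

### 5.2 Two Systems of Equations

The *link equations* state, for all $i$ and $j$, that the announcements from block $i$ to block $j$ are exactly the pairs $(u,t(u))$ for the cut nodes $u\in N_j$ with source $i$. Comparing the two sorted lists bit by bit gives $O((n/b)\log n)$ equations, each involving at most two blocks.

For the *cover equations*, encode each string $s$ injectively by a word of fixed length $O(\log n)$ that begins with $1$. The equations state that each node lies in an odd number of forests, and that for each pair $(u,a)$ the words of all offers and requests $(u,a,s)$ sum to zero modulo 2. There are $O(nL\log n)$ cover equations.

In both systems, an equation prescribes the sum modulo 2 of one bit computed from each local solution.

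**Lemma 9** *For the right guess, the fixed DAG gives a selection that satisfies both systems. For any guess, a selection that satisfies the cover equations defines a DAG with a layout.*

**Proof:** For the first claim, use the pieces and let the anchors announce the cut nodes. Number the arcs leaving each unpinned node by $a=1,2,\dots$, and make one offer and one request for each such arc.

For the second claim, the forests cover $N$ and have $n$ nodes in all, so they partition $N$. Hence all offers have distinct pairs $(u,a)$. By the first bit of the words, each offer shares its pair with at least one request. As there are equally many offers and requests, this matches them one to one, and the remaining bits force matched strings to agree. So $t(u)<t(v)$ for every arc $uv$ with $u$ unpinned. The other arcs are covered by Definition 1. □

The link equations are not needed for acyclicity. Their purpose is to keep the number of candidate selections small.

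**Lemma 10** *At most $2^{O(n\log\rho)}$ selections satisfy the link equations.*

**Proof:** We encode such a selection. First give the set of roots, using $n$ bits. Then repeatedly take the least undescribed root whose time is known and describe its tree from the top down.

For each node $v$, give the index of $A_v$ in its list. For each member of $A_v$, say whether it is attached to $v$ or announced by $v$, and if so with what time difference. Also give the number $a$ and the length of $s$ in its request, if it has one. As $\rho\ge\log n$, this takes $O(\log\rho)$ bits per node.

By the link equations, each cut node is announced exactly once, with its own time, from a tree whose root has a larger time. So all trees get described, and the sources are determined. Finally, the offers are specified by at most $kn$ out of $O(nL\log n)$ triples, each consisting of a node occurrence, a number $a$ and a length. This takes $O(n\lambda)$ bits. □

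**Lemma 11** *For the right guess, each block contributes only to a computable set of at most $n^{4/5}\rho^{O(b)}$ equations, and its local solutions can be described in $n^{4/5+o(1)}$ bits.*

**Proof:** The phase of every possible root is known. The times in a tree are at most $bL$ below that of its root, so they lie in at most $bL+1$ known phases. The nodes of the tree and their parents therefore lie in a computable set of size at most $(k\rho(bL+1)+1)^{b+1}=\rho^{O(b)}=n^{o(1)}$. A block has $O(n^{4/5})$ possible roots, and each node accounts for polylogarithmically many equations and bits. □

### 5.3 The Algorithm

Shift the scores to be nonnegative. Give the local solutions of each block distinct binary descriptions of a common length, and take an indeterminate for each block and bit position. Let $y^\ell$ be the product of the indeterminates at the one-bits of a local solution $\ell$, and let $f(\ell)$ be the sum of its local scores.

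**Algorithm 1** For each guess, do the following, abandoning the guess if it exceeds one of the size bounds proved here.

1. Replace the cover equations by the $O(n\lambda\log\rho)$ linear combinations given by Lemma 8, with $H=\Theta(n\log\rho)$ taken from Lemma 10.
2. Let $U_1$ be the set of link equations and $U_2$ the set of new equations. Write equation $e$ as $\sum_ia_e(\ell_i)=c_e$. Define
$$Z(\xi,y)\doteq[x^U]\prod_{e\in U}\big(1+(1+c_e)x_e\big)\prod_i\sum_{\ell}\xi^{f(\ell)}y^\ell\prod_{e\in U}\big(1+a_e(\ell)x_e\big),$$
where $U=U_1\cup U_2$ and $\ell$ runs through the local solutions of block $i$.
3. Choose $y$ at random from $\mathbb F$, and find the highest power of $\xi$ in $Z$ using Proposition 7.
4. Fix the bits of the descriptions one at a time, keeping that coefficient nonzero. Check the resulting DAG and layout.

**Proposition 12** *For short scores, Algorithm 1 returns with probability $1-o(1)$ a DAG that has a layout on $\{0,\dots,T\}$ and scores at least as high as every listed DAG. It runs in polynomial space and time $2^{O(nE)}$, where*
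$$E\doteq\lambda^3\left(\frac{\log R+\sqrt{\log n}}b+(\log\rho)^{3/2}\sqrt{\frac b{\log n}}\right).$$

**Proof:** Consider the right guess. Apply Lemma 8 to the nonzero residuals of the cover equations among the selections counted in Lemma 10. With probability $1-o(1)$, the selections that satisfy $U$ are exactly those that satisfy both systems.

For a fixed selection, the coefficient of $x_e$ in the factors that contain it is $1+c_e+\sum_ia_e(\ell_i)$. This is the indicator of equation $e$. Thus $Z$ is a sum of distinct monomials, one for each satisfying selection, and the exponent of $\xi$ is the score. The degree in $y$ is polynomial in $n$. By the Schwartz–Zippel lemma, each of the polynomially many nonzero coefficients on which steps 3 and 4 rely vanishes at a fresh random point with probability $n^{O(1)}/|\mathbb F|$. Correctness now follows from Lemma 9.

The degree in $\xi$ is less than $|\mathbb F|-1$, so the coefficient of $\xi^j$ equals $\sum_{\xi\ne0}Z(\xi,y)\xi^{-j}$. Hence $2^{O(\sqrt n)}$ evaluations of $Z$ suffice.

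By Lemmas 8 and 11, the factor of each block has a scope of size $n^{4/5+o(1)}$. It can be evaluated in polynomial space by enumerating its $2^{n^{4/5+o(1)}}$ local solutions. So Proposition 7 applies with
$$|U_1|=O((n/b)\log n),\quad\Delta_1=\log^2n,\quad|U_2|=O(n\lambda\log\rho),\quad\Delta_2=\rho^{O(b)} .$$
Its exponent and the length of the guess are both $O(nE)$. □

## 6 SHALLOW NETWORKS AND PERTURBED SCORES

When the depth is limited, we can afford one phase for each time.

**Theorem 13** *Let the indegree be bounded by a constant, let the scores be short, and let $d\le n^{1/\lambda^{15}}$. A highest-scoring DAG of depth at most $d$ can be found with probability $1-o(1)$ in polynomial space and time*
$$2^{O\left(n\lambda^{9/2}(\ell/\log n)^{1/3}\right)}\le2^{O(n/\sqrt\lambda)},\qquad\ell\doteq\max\{\log d,\sqrt{\log n}\}.$$

**Proof:** Take the DAG and layout of Lemma 2, and apply Lemma 5 to its prefixes. For the right guess the DAG is listed, with $T=d$, $R=d+1$ and $\log\rho=O(\lambda)$. Put $b\doteq\lceil\ell^{2/3}(\log n)^{1/3}\rceil$. Then $b\log\rho=O(\lambda^{-9}\log n)$, and Proposition 12 gives the bound. The DAG returned has a layout on $\{0,\dots,d\}$, so its depth is at most $d$. □

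For unrestricted depth we need lists that do not depend on time, and this is what the perturbation provides. Fix $0<\gamma<1/6$ and put $\sigma_0\doteq2^{-(\log n)^\gamma}$. Let
$$f_v(P)=f^0_v(P)+\sigma\,\varepsilon_{v,P},\qquad\sigma_0\le\sigma\le1,\tag{1}$$
where the values $f_v^0(P)\in[0,1]$ are arbitrary and the $\varepsilon_{v,P}$ are independent standard Gaussians.

Divide the real line into *cells* $[j\eta,(j+1)\eta)$, where $\eta$ is the largest power of two not exceeding $\sigma_0/(2\log n)$. Put $q\doteq\lceil\log^4n\rceil$. Given $v$ and $Y$, consider the scores of the members of $\mathcal F_v$ contained in $Y$. Say that $v$ is *crowded in $Y$* if the highest cell that holds one of these scores holds more than $q$ of them. The optimal order depends on the noise, so we need to control all orders at once.

**Lemma 14** *With probability $1-o(1)$, all $|\varepsilon_{v,P}|\le\log n$, and in every linear order on $N$ at most $n/\log^2n$ nodes are crowded in their set of predecessors.*

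**Proof:** The first claim is the Gaussian tail bound. Fix $v$ and $Y$, and let $\mathcal E$ be the event that $v$ is crowded in $Y$ and all its $\varepsilon_{v,P}$ are at most $\log n$. For a nonempty family $J$ of possible parent sets contained in $Y$, let $\mathcal E_J$ be the part of $\mathcal E$ on which all scores of $J$ lie in the highest occupied cell.

Raise the scores of $J$ by $\eta$. This moves each of their noise variables by at most $1/(2\log n)$, which multiplies its density by at least $1/2$. Afterwards the highest occupied cell holds exactly $J$, so the images of the events $\mathcal E_J$ are disjoint. Therefore
$$1\ge\sum_J2^{-|J|}\Pr(\mathcal E_J)\ge\big((3/2)^q-1\big)\Pr(\mathcal E).$$

For a fixed order, the events $\mathcal E$ of different nodes are independent. More than $n/\log^2n$ of them occur with probability at most $2^{n-\Omega(n\log^2n)}$, which is $o(1/n!)$. □

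We can now prove the main result.

**Theorem 15** *Let the indegree be bounded by a constant, fix $0<\gamma<1/6$, and let the scores be perturbed as in (1). A randomized algorithm that reads $O(\log n)$ bits of each perturbed score finds the DAG that exactly maximizes $f$, with probability $1-o(1)$ over the noise and its own random choices. It runs in polynomial space and time*
$$2^{O\left(n(\log\log n)^3/(\log n)^{1/6-\gamma}\right)}.$$

**Proof:** We first limit the precision by an isolation argument, as in Beier and Vöcking (2006). Fix all scores except $f_v(P)$. When DAGs with and without $A_v=P$ both exist, the difference between the best scores of the two kinds is $f_v(P)$ minus a constant. It lies within $n^{-k-3}$ of zero with probability at most $n^{-k-3}/\sigma$. There are at most $n^{k+1}$ pairs $(v,P)$. So with probability $1-o(1)$ the optimal DAG $A$ beats every other by more than $n^{-k-3}$. Rounding down to $O(\log n)$ binary places then preserves both the unique optimum and the cells, and scaling makes the scores short. Assume this event and that of Lemma 14.

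Write $N=\{v_1,\dots,v_n\}$. Add nodes $w_1,\dots,w_n$ with score zero and a single possible parent set each: $\{v_1\}$ for $w_1$, and $\{w_{i-1},v_i\}$ for $w_i$ when $i>1$. The extension of $A$ has a single sink, so Lemma 1 gives it a tight layout that is a linear order. Doubling the number of nodes changes only constants.

For each $v\in N$ and each lower endpoint $\theta$ of a cell that meets $[-\log n,1+\log n]$, let
$$\mathcal G_{v,\theta}\doteq\{P\in\mathcal F_v:f_v(P)\ge\theta\}.$$
There are $O(\sigma_0^{-1}\log^2n)$ values of $\theta$. Apply Lemma 4 to these families and the prefixes of the layout, and give $v$ the list $\bigcup_\theta\mathcal K(\mathcal G_{v,\theta})$.

Since $A$ is optimal, $A_v$ is a best parent set among the predecessors of $v$. Suppose $v$ is not crowded in its predecessors, and let $\theta$ be the lower endpoint of the cell of $f_v(A_v)$. Then the predecessors contain at most $q$ members of $\mathcal G_{v,\theta}$, so $A_v$ is on the list. At most $n/\log^2n$ nodes are crowded. We guess these nodes and their parent sets with $O(n/\log n)$ bits, and add the sets to the lists. Each $w_i$ lists its only parent set.

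The extension of $A$ is now listed, with $R=1$ and $\log\rho=O((\log n)^\gamma)$. For $b\doteq\lceil(\log n)^{2/3-\gamma}\rceil$, both terms of $E$ in Proposition 12 are $O(\lambda^3(\log n)^{\gamma-1/6})$. □

## 7 ON THE REMAINING INSTANCES

The two theorems leave open deep networks with finely tuned scores. We show that such instances can encode a covering problem.

Fix $0<\delta<1$ and $\beta>0$. An instance of *Gap Cover* has a universe of $u$ elements and at most $u^{1+\delta}$ sets of size $w$, where $w$ divides $u$ and $\log u\le w\le2\log u$. In a yes-instance, some $u/w$ sets partition the universe. In a no-instance, any $u/w$ sets cover at most $(1-\beta)u$ elements. Koana, Kumabe and Nederlof (2026) solve Set Cover in subexponential time for sets of bounded size. For Gap Cover we know no $2^{o(u)}$ algorithm, though we do not prove that none exists.

**Theorem 16** *A randomized reduction running in time $2^{O(u/\log u)}$ maps an instance of Gap Cover to structure discovery instances with $n=\Theta(u)$ nodes, indegree two, nonnegative integer scores of size $O(n^{1+\delta}\log n)$, and target values. For a yes-instance, some target is reached by a DAG of depth $O(n^\delta\log^2n)$. For a no-instance, with probability $1-o(1)$ no target is reached.*

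**Proof:** Put $r\doteq u/w$. Split the sets into $r$ groups of $D\doteq\lceil u^{1+\delta}/r\rceil$ sets, repeating sets if necessary. Guess how many of the $r$ solution sets come from each group, and create that many *slots* for the group. There are at most $4^r$ guesses. Each slot must choose one of the $D$ sets of its group.

Give each element $e$ a string $x_e$ of $c$ Boolean variables, for a large constant $c$. Draw independent uniform labels $h(i,e)\in\{0,1\}^c$. Represent the choice of a set $S$ in slot $i$ by the *term* "$x_e=h(i,e)$ for all $e\in S$", a conjunction of $cw$ literals. The terms of a partition are jointly satisfiable. The terms of a choice that covers at most $(1-\beta)u$ elements are jointly satisfiable with probability at most $2^{-c\beta u}$, and there are only $(4D)^r=2^{O(u)}$ guesses and choices. So it suffices to decide whether one assignment satisfies a term in every slot.

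Add trivially satisfiable slots until $r$ is a power of two. Guess the number $r_j$ of slots that use their $j$th term, in at most $2^{r+D}$ ways. Take a Beneš (1964) network, which realizes every permutation from $r$ top wires to $r$ bottom wires with $O(\log r)$ layers of two-by-two switches. Give each switch a new Boolean variable, and give *deadline* $j$ to $r_j$ of the top wires.

Below, an AND of several nodes is the root of a balanced binary tree whose inner nodes each have a single possible parent set. Scores not mentioned are zero. We create these nodes.

- **Literals.** Each literal is a node with parent set $\emptyset$ (*early*) or $\{z_{D+1}\}$ (*late*). Being late scores $B\doteq rcw(2D+1)+1$. Each variable also has a node whose one parent may be either of its literals.
- **Markers.** The node $z_1$ is the AND of the variable nodes. For $1\le j\le D$, the node $z_{j+1}$ is the AND of $z_j$ and the top wires with deadline $j$.
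- **Wires.** Consider a switch with variable $s$, upper wires $a,a'$ and lower wires $g,g'$. The possible parent sets of $a$ are $\{g,s\}$ and $\{g',\bar s\}$. Those of $a'$ are $\{g',s\}$ and $\{g,\bar s\}$.
- **Readers.** Bottom wire $i$ is the AND of $cw$ readers. For each $1\le j\le D$, its $p$th reader may take $\{z_j\}$ with score $2j$. It may also take $z_j$ together with the $p$th literal of the $j$th term of slot $i$, with score $2j+1$.

There are $\Theta(u)$ nodes. With $V$ variables in all, the target is $BV+cw\sum_jr_j(2j+1)$.

No late literal is an ancestor of $z_{D+1}$, so each variable has an early literal. By the choice of $B$, a DAG that reaches the target has exactly one early literal per variable, and these literals form an assignment. Going down the layers, every wire is an ancestor of $z_{D+1}$ and so must follow the switch settings of this assignment. Thus the slots receive deadlines $\tau(i)$ with multiplicities $r_j$, and the readers of slot $i$ are ancestors of $z_{\tau(i)+1}$. Each such reader scores at most $2\tau(i)+1$, with equality only if its literal in term $\tau(i)$ is early. So reaching the target requires the assignment to satisfy a term in every slot.

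Conversely, suppose an assignment satisfies term $\tau(i)$ of each slot $i$, with the guessed multiplicities. Set the switches to deliver these deadlines, make the true literals early, and let each reader take the parent set worth $2\tau(i)+1$. Place the early literals and variable nodes before $z_1$, the nodes serving deadline $j$ between $z_j$ and $z_{j+1}$, and the late literals last. This shows that the graph is acyclic, and it reaches the target. A directed path has $O(\log u)$ arcs between consecutive markers, so the depth is $O(D\log u)$. □

**Corollary 17** *Gap Cover has a randomized $2^{o(u)}$-time algorithm if, for indegree two, the time bound $2^{o(n)}$ can be extended either to depth $n^{\delta'}$ for some $\delta'>\delta$ in Theorem 13, or to $\sigma=n^{-3}$ in Theorem 15.*

**Proof:** The first case is immediate from Theorem 16. For the second, divide the scores by $B$ and add the noise. With probability $1-o(1)$, the score of every DAG changes by at most $n^{-2}\log n<1/(2B)$. The perturbed optimum is then an optimum of the original instance, and we compare its original score with the target. □

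## References

- Andoni, A., Dallant, J., Kozma, L., and Yu, H. (2026). Optimal chain density, entropy, and space-time tradeoffs for the TSP. arXiv:2607.11311.
- Beier, R., and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.
- Beneš, V. E. (1964). Optimal rearrangeable multistage connecting networks. *Bell System Tech. J.* 43.
- Croot, E., Lev, V. F., and Pach, P. P. (2017). Progression-free sets in $\mathbb Z_4^n$ are exponentially small. *Ann. of Math.* 185.
- Dallant, J., and Kozma, L. (2026). Improved space-time tradeoff for TSP via extremal set systems. arXiv:2604.05645.
- Dvir, Z., and Edelman, B. (2019). Matrix rigidity and the Croot–Lev–Pach lemma. *Theory of Computing* 15.
- Erdős, P., and Rado, R. (1960). Intersection theorems for systems of sets. *J. London Math. Soc.* 35.
- Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63.
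- Jabal Ameli, A., Mohrin, N., Nederlof, J., and Wang, S. (2026). A subexponential-time algorithm for the traveling salesperson problem. arXiv:2612.27184.
- Jabal Ameli, A., Nederlof, J., and Wang, S. (2026). Improved space-time tradeoffs for permutation problems via extremal combinatorics. arXiv:2604.05661.
- Koana, T., Kumabe, S., and Nederlof, J. (2026). Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927.
- Koivisto, M., and Parviainen, P. (2010). A space–time tradeoff for permutation problems. *SODA*.
- OpenAI (2026). The Exponential Time Hypothesis is false. Preprint.
- Ott, S., and Miyano, S. (2003). Finding optimal gene networks using biological constraints. *Genome Informatics* 14.
- Parviainen, P., and Koivisto, M. (2009). Exact structure discovery in Bayesian networks with less space. *UAI*; arXiv:1205.2620.
- Silander, T., and Myllymäki, P. (2006). A simple approach for finding the globally optimal Bayesian network structure. *UAI*.
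- Spielman, D. A., and Teng, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM* 51.
- Tan, J. (2026). Subexponential algorithms for vertex-ordering problems. arXiv:2612.48266.
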